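# Learning Under Distributed Features with Nonlinear Local Models Needs log²(1/ε) Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work examines how many bits networked agents must exchange to minimize a smooth convex empirical risk, when the features of $N$ samples are split among them and each agent applies a nonlinear local model. For $N\ge52$ and accuracy $\varepsilon$ below a fixed inverse polynomial in $N$, every randomized algorithm needs $\Omega(N\log^2(1/\varepsilon))$ bits in the worst case. This holds for two agents with one parameter each and an $\varepsilon$-strongly convex risk, where linear models need only $O(N\log(1/\varepsilon))$ bits. The square is sharp. With unrestricted local computation, two agents need $O(N^3\log^2(1/\varepsilon))$ bits in any dimension, and $O(N\log^2(1/\varepsilon))$ bits in bounded dimension. For two agents, fixed $N\ge52$ and an interior minimizer, the best linear rate per bit with a prefactor polynomial in the condition number $\kappa$ is therefore $1-\Theta(1/\log\kappa)$. On any connected network of $K$ agents, $\mathrm{poly}(K,N,\log(1/\varepsilon))$ bits suffice.

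**Index Terms**—distributed features, cost-of-sum, nonlinear local models, communication complexity, linear rate.

## I. Introduction and Problem Formulation

When features are spread over $K$ agents, agent $k$ holds one block $h_{n,k}$ of each sample and one block $w_k\in\mathbb R^{M_k}$ of the parameter. Ying, Yuan, and Sayed [1] study risks of the cost-of-sum form

$$R(w)=\frac1N\sum_{n=1}^NQ\Big(\sum_{k=1}^Kf(w_k,h_{n,k});\gamma_n\Big)+\sum_{k=1}^Kr(w_k),\tag{1}$$

where $Q$ is a loss, $\gamma_n$ is a label and $r$ is a regularizer. For linear scores $f(w_k,h_{n,k})=h_{n,k}^{\mathsf T}w_k$ and a $\nu$-strongly convex risk, their algorithm exchanges a few real numbers per iteration and satisfies

$$\mathbb E\|w_i-w^\star\|^2\le C\rho^i.\tag{2}$$

The guaranteed value of $1-\rho$ is at most proportional to $\nu$. One reason given in [1] for working in the primal domain is that primal recursions extend to nonlinear $f$, where duality arguments run into difficulty.

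We ask how far a guarantee like (2) can be improved in this nonlinear setting. We keep the convexity of $R$, allow arbitrary algorithms, and count bits.

### A. Related Works

Other decentralized methods for linear scores appear in [2], [3]. Nonlinear local models are analyzed in [4], including under strong convexity. The costs of such first-order methods grow polynomially with the condition number or with $1/\varepsilon$. The lower bounds in [5] count rounds for algorithms that obey a linear-span restriction.

Bit complexity in convex optimization goes back to Tsitsiklis and Luo [6], who consider the sum of two privately held convex functions. In fixed dimension, cutting planes take $O(\log(1/\varepsilon))$ steps with $O(\log(1/\varepsilon))$ bits each. The lower bounds of [6]–[8] contain only one such factor. The second factor has turned out to be removable in two basic cases: in dimension one [6], and for linear feasibility in any fixed dimension [9]. We know of no earlier lower bound of order $\log^2(1/\varepsilon)$ for two-party convex minimization in fixed dimension.

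Our lower bound combines the nested-interval functions of Nemirovski and Yudin [10] with the hardness of computing an inner product precisely, which is studied in [8]. The plan is that of query-to-communication lifting [11], [12]. The theorem in [12] concerns Boolean gadgets under the uniform distribution. Convexity leads us to strongly correlated real inputs, so we prove a substitute. It uses the conditioning device of [13], and we apply it through a spine decomposition in the style of [14].

Our upper bounds build on centerpoint cuts [15] and on Clarkson's reweighting method [16]. The latter was used for distributed linear programming in [17].

### B. Novelty and Contributions

The main result, Theorem 1, shows that both logarithmic factors are necessary for (1) once $N\ge52$ and $\varepsilon$ is polynomially small in $N$. It places no restriction on the messages or on the number of rounds.

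Theorem 2 attains the same dependence on $\varepsilon$ for two agents, regardless of the dimensions $M_k$. This is not an ordinary cutting-plane bound, since the scores available to an agent need not form a convex set. Corollary 1 translates the two results into the form (2). Theorem 3 gives a dimension-free bound on general networks, with a higher power of the logarithm. All upper bounds assume a smooth convex risk and free local computation.

*Notation:* We use $n$ for samples and $k$ for agents. An unmarked norm is Euclidean for vectors and $L^2$ for functions. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. Preliminary Solution

### A. Networked Agent Model

The agents communicate over a connected undirected graph. They all know $f$, $Q$ and the labels. Agent $k$ knows its own features, its regularizer (which may depend on $k$), and a compact convex domain $W_k$ inside the unit ball. Let $w^\star$ minimize $R$ over $W=\prod_kW_k$. An algorithm *reaches accuracy* $\varepsilon$ if each agent outputs its own block and $R(w)\le R(w^\star)+\varepsilon$.

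A two-agent algorithm with $B$ bits is a binary protocol tree of depth at most $B$. Each bit, and each agent's output, is a measurable function of that agent's data, the earlier bits and shared randomness.

### B. Naïve Solution and Its Limitations

Take two agents with scalar parameters. Agent 2 can run bisection on the convex function $\min_{w_1}R(w_1,w_2)$. Each step needs one exchange of $N$ scores, each rounded to $O(\log(1/\varepsilon))$ bits. The total is $O(N\log^2(1/\varepsilon))$.

This solution has two apparent weaknesses. First, it spends a full-precision exchange on each bit of progress. With linear scores, agent 2 could instead send its $N$ rounded features once, using $O(N\log(1/\varepsilon))$ bits. Second, its cutting-plane extension has a cost that grows with the dimension. We will see that the second weakness can be removed and the first cannot.

## III. Removing the Dependence on Dimension

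### A. Centerpoint Strategy

Introduce

$$g_k(w_k)=\mathrm{col}\{f(w_k,h_{1,k}),\dots,f(w_k,h_{N,k}),r(w_k)\},\qquad F(z)=\frac1N\sum_{n=1}^NQ(z_n;\gamma_n)+z_{N+1}.$$

Then $R(w)=F(\sum_kg_k(w_k))$. Let $G_k$ be the Jacobian of $g_k$. Let $\hat g_k$ be $g_k$ with each entry rounded to a nearest multiple of a small number $\eta$. We call $\hat g_k(w_k)$ the *signature* of $w_k$.

Agent $k$ fixes a finite set of *candidates* $S_k\subset W_k$ such that every $w_k\in W_k$ has a candidate $s$ with $\|g_k(s)-g_k(w_k)\|_\infty\le\eta$. One point per attained signature is enough, so $|S_k|$ is bounded independently of $M_k$.

A gradient cut at $w_2$ has its normal in the row space of $G_2(w_2)$. Agent 2 therefore wants a point that is central for the projection defined by that same point. Put $d_k=\min\{M_k,N+1\}$. Lemma 4 shows that every nonempty $S\subseteq S_2$ admits a point $w_2\in W_2$ with

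$$\#\{s\in S:\lambda^{\mathsf T}G_2(w_2)(s-w_2)\ge0\}\ge\frac{|S|}{d_2+1}\quad\text{for all }\lambda\in\mathbb R^{N+1}.\tag{3}$$

> **Algorithm 1 (two agents)**
>
> **Initialization:** Set $S=S_2$.
>
> **Repeat until $S$ is empty:**
> 1. Agent 2 chooses $w_2$ satisfying (3) and sends its signature.
> 2. Agent 1 chooses a minimizer $w_1$ of $F(g_1(\cdot)+\hat g_2(w_2))$ over $W_1$ and sends its signature.
> 3. Both form $\hat z=\hat g_1(w_1)+\hat g_2(w_2)$ and record $F(\hat z)$.
> 4. Agent 2 deletes every $s\in S$ with $\nabla F(\hat z)^{\mathsf T}G_2(w_2)(s-w_2)\ge0$, and reports whether $S$ is empty.
>
> **Output** the iterate with the smallest recorded value.

### B. Reweighting Strategy

With more agents, a cut only says that *some* block should move in a descent direction. We therefore reweight candidates instead of deleting them. For a signature $a$, a sum of signatures $\hat z$ and a tolerance $\xi$, define

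$$\mathcal V_k(a,\hat z)=\Big\{s\in S_k:\ \nabla F(\hat z)^{\mathsf T}G_k(v)(s-v)<-\tfrac{2\xi}K\ \text{ for all }v\in W_k\text{ with }\hat g_k(v)=a\Big\}.\tag{4}$$

Quantifying over all points with the same signature keeps the number of these sets independent of $M_k$.

> **Algorithm 2 ($K$ agents)**
>
> **Initialization:** Give every candidate weight one.
>
> **Repeat $T$ times:**
> 1. Each agent chooses a list of $m$ candidates that meets every set (4) carrying more than a fraction $1/(4K)$ of its total weight.
> 2. The agents minimize $R$ to accuracy $\varepsilon'$ over the product of the convex hulls of their lists. Call the result $w$.
> 3. They form $\hat z=\sum_k\hat g_k(w_k)$ and record $F(\hat z)$.
> 4. Agent $k$ doubles the weights in $\mathcal V_k(\hat g_k(w_k),\hat z)$.
>
> **Output** the iterate with the smallest recorded value.

The parameters are specified in Appendices B and D.

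## IV. Communication Analysis

### A. Lower Bound

**Assumption 1 (Risk Function).** The risk $R$ is convex on $W$, and the following bounds hold for a known $L\ge1$. On $W_k$, the functions $f(\cdot,h_{n,k})$ and $r$ are bounded by $L$ in absolute value, and their gradients are bounded by $L$ and are $L$-Lipschitz. The derivative $Q'(\cdot\,;\gamma_n)$ is $L$-Lipschitz, and $|Q'(0;\gamma_n)|\le L$. $\square$

**Theorem 1 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $N\ge52$ and $0<\varepsilon\le cN^{-18}$. There is a family of two-agent problems (1), with $W_1=W_2=[-1,1]$, the quadratic loss and a ridge regularizer, such that:

1. Every member satisfies Assumption 1 with $L=1$, is $\varepsilon$-strongly convex on $W$, and has an interior minimizer.
2. Any randomized algorithm that reaches accuracy $\varepsilon$ with probability at least $2/3$ on every member uses $\Omega(N\log^2(1/\varepsilon))$ bits.

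The local model has the form $f(w,h)=h^{\mathsf T}\Phi(w)$. The smooth dictionary $\Phi$ is public, depends on $\varepsilon$, and has $O(\varepsilon^{-1/18})$ entries.

*Proof.* See Appendix A. $\blacksquare$

The theorem also limits larger networks. Place the two agents on opposite sides of a cut and give all other agents zero features. An algorithm whose fixed schedule sends $b$ bits across the cut per iteration then needs $\Omega(N\log^2(1/\varepsilon)/b)$ iterations, whatever pipelining or variance reduction it uses.

### B. Upper Bounds and the Optimal Rate

**Theorem 2 (Two Agents).** Let $K=2$, $0<\varepsilon\le1/2$ and $d=\min\{M_1,M_2,N+1\}$. Label the agents so that $M_2\le M_1$. Under Assumption 1, Algorithm 1 deterministically reaches accuracy $\varepsilon$ with $O(d^2N\log^2(L/\varepsilon))$ bits.

*Proof.* See Appendix B. $\blacksquare$

For bounded $d$, Theorem 1 is therefore sharp in both $N$ and $\varepsilon$. For fixed $N$, it is sharp in $\varepsilon$ even when the dimensions are unrestricted.

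**Corollary 1 (Linear Rate per Bit).** Consider two-agent problems that satisfy Assumption 1 with $L=1$, are $\nu$-strongly convex on $W$, and have $\nabla R(w^\star)=0$. Suppose $\kappa=1/\nu\ge2$ is known. Write $w_B$ for the estimate after $B$ bits.

1. Some deterministic algorithm achieves $\|w_B-w^\star\|^2\le8\kappa^2\rho^B$ for all $B$, with $1-\rho=\Omega(1/(d^2N\log\kappa))$.
2. Let $N\ge52$, $\kappa\ge N^{18}/c$ and $s\ge1$. If an algorithm achieves $\mathbb E\|w_B-w^\star\|^2\le\kappa^s\rho^B$ for all $B$ on all such problems with $M_1=M_2=1$, then $1-\rho=O(s/(N\log\kappa))$.

*Proof.* See Appendix C. $\blacksquare$

Thus the polynomial dependence on $\kappa$ in (2) can be reduced to a logarithm. It cannot be reduced further while the prefactor stays polynomial in $\kappa$.

**Theorem 3 (General Networks).** Let $0<\varepsilon\le1/2$. Under Assumption 1, on any connected graph, Algorithm 2 deterministically reaches accuracy $\varepsilon$ with $O(K^5N^3\log^5(KL/\varepsilon))$ bits per link.

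*Proof.* See Appendix D. $\blacksquare$

**Remark.** The local computation in both algorithms can be exponential. Convexity is also a strong requirement on a nonlinear model, as noted in [3]. It restricts the upper bounds, while it strengthens the lower bound. Theorem 1 does not apply to linear scores. We leave open the exponent of $N$ in high dimension and the exponent of the logarithm for $K\ge3$. $\square$

## Appendix A: Proof of Theorem 1

### A. Supporting Lemmas and Proof Sketch

We build a risk with a narrow valley along $w_1=w_2$. The height of the valley over each grid point is set by an inner product of two private vectors. Lemma 2 makes these heights hard to detect. Lemma 1 then shows that a short protocol keeps much of its probability of reporting a minimizer when competing minimizers are planted elsewhere. Planting exponentially many of them makes the output probabilities add up to more than one.

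Let $J$ be the largest integer with $100^{18J}\le1/\varepsilon$, and put

$$P=100^J,\qquad D=\lfloor(N-4)/6\rfloor\ge8.$$

By taking $c$ small, we ensure that $P\ge2N$ and that $P$ exceeds any given absolute constant.

**Lemma 1.** Let $H\ge8$. For $j=1,\dots,\ell$, let $\mu_j^0$ and $\mu_j^1$ be laws of a pair of random vectors $(\alpha_j,\beta_j)$. Suppose that they have the same two marginals, and that

$$\Big|\int a(\alpha_j)b(\beta_j)\,d(\mu_j^0-\mu_j^1)\Big|\le e^{-2H}\|a\|\|b\|\tag{5}$$

for all $a,b$ that are square integrable under those marginals. Put $\mu_p=\bigotimes_j((1-p)\mu_j^0+p\mu_j^1)$. Then every measurable rectangle $\mathcal R=\{\alpha\in\mathcal A,\ \beta\in\mathcal B\}$ satisfies

$$\mu_{1/2}(\mathcal R)\ge\exp(-3\ell e^{-H})\,\mu_0(\mathcal R)^{1+8/H}.\tag{6}$$

**Proof.** Let $Z(p)=\mu_p(\mathcal R)$. We may assume $Z(0)>0$, so that the polynomial $Z$ is positive on $[0,1/2]$. Fix $p$ in this interval. Below, $\Pr$ refers to $\mu_p$, and $\hat\mu=\mu_p(\cdot\mid\mathcal R)$.

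Fix $j$ and condition on $U=(\alpha_{<j},\beta_{>j})$. The variables $\alpha_{>j}$, $\beta_{<j}$ and $(\alpha_j,\beta_j)$ are then independent. Integrating out the first two turns the indicator of $\mathcal R$ into a product $a(\alpha_j)b(\beta_j)$, where

$$a=\Pr(\alpha\in\mathcal A\mid\alpha_{\le j},\beta_{>j}),\qquad b=\Pr(\beta\in\mathcal B\mid\alpha_{<j},\beta_{\ge j}).$$

The product rule gives

$$-Z'(p)=\sum_j\mathbb E_U\int ab\,d(\mu_j^0-\mu_j^1).\tag{7}$$

Write $\pi=(1-p)\mu_j^0+p\mu_j^1$ and define

$$\bar a=\mathbb E_\pi[a\mid\beta_j],\qquad\bar b=\mathbb E_\pi[b\mid\alpha_j],\qquad z=\int ab\,d\pi,\qquad X=a/\bar b,\qquad Y=b/\bar a.$$

A ratio with zero denominator is set to $\infty$. Note that $X$ depends only on $\alpha_j$ and $Y$ only on $\beta_j$. Both lie in $(0,\infty)$, $\pi$-almost everywhere on $\{ab>0\}$.

For $i\in\mathbb Z$, let $\mathcal A_i=\{e^{i-1}<X\le e^i\}$ and $\mathcal B_i=\{Y\le e^{2H-i+1}\}$. On $\mathcal A_i$ we have $e^{-i}a^2\le a\bar b$, so

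$$\sum_ie^{-i}\|a1_{\mathcal A_i}\|^2\le z.$$

Summing a geometric series, and using $b^2/Y=b\bar a$ where $b>0$, gives

$$\sum_ie^i\|b1_{\mathcal B_i}\|^2\le\frac{e^2}{e-1}e^{2H}z.$$

By (5) and the Cauchy–Schwarz inequality, the disjoint sets $\mathcal A_i\times\mathcal B_i$ together contribute at most $3e^{-H}z$ to the integral in (7).

Outside their union, $XY>e^{2H}$ holds $\pi$-almost everywhere on $\{ab>0\}$. There we use $\mu_j^0-\mu_j^1\le2\pi$. Since $XY=(a/\bar a)(b/\bar b)$ and $\mathbb E_Uz=Z$, we obtain

$$-\frac{Z'}Z\le3\ell e^{-H}+2\sum_j\Big[\hat\mu(a/\bar a>e^H)+\hat\mu(b/\bar b>e^H)\Big].\tag{8}$$

The ratio $a/\bar a$ at index $j$ equals

$$\Lambda_j=\frac{\Pr(\alpha\in\mathcal A\mid\alpha_{\le j},\beta)}{\Pr(\alpha\in\mathcal A\mid\alpha_{<j},\beta)}.$$

This is the likelihood ratio of $\hat\mu$ to $\mu_p$ for $\alpha_j$ given $(\alpha_{<j},\beta)$. Hence $\mathbb E_{\hat\mu}[1/\Lambda_j]\le1$. The function $\ln x+1/x-1$ is nonnegative, and it exceeds $H-1$ when $x>e^H$. Therefore

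$$(H-1)\,\hat\mu(\Lambda_j>e^H)\le\mathbb E_{\hat\mu}\ln\Lambda_j.$$

The logarithms telescope, and Jensen's inequality gives

$$\sum_j\mathbb E_{\hat\mu}\ln\Lambda_j=\mathbb E_{\hat\mu}\ln\frac1{\Pr(\alpha\in\mathcal A\mid\beta)}\le\ln\frac1Z.$$

The same argument applies to $b/\bar b$, with the indices in reverse order.

Thus $\zeta(p)=-\ln Z(p)$ satisfies $\zeta'\le3\ell e^{-H}+8\zeta/H$. Its maximum $\zeta^*$ on $[0,1/2]$ obeys $\zeta^*\le\zeta(0)+\frac32\ell e^{-H}+4\zeta^*/H$. Since $H\ge8$, this yields $\zeta^*-\zeta(0)\le3\ell e^{-H}+8\zeta(0)/H$, which proves (6). $\blacksquare$

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^D$.

**Lemma 2.** There are laws $\pi_v$ of a pair $(\alpha,\beta)$, indexed by $v\in[0,5P^{-4}]$, with both marginals equal to $\sigma$, such that

$$\pi_v(\alpha^{\mathsf T}\beta\ne v)=O(P^{-2}),\qquad\Big|\int a(\alpha)b(\beta)\,d(\pi_v-\pi_{v'})\Big|\le32P^{-D/4}\|a\|\|b\|.\tag{9}$$

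**Proof.** Under $\sigma\otimes\sigma$, the inner product has density $p(t)=p(0)(1-t^2)^{(D-3)/2}$ on $[-1,1]$, with $p(0)\ge1/2$. In the stated range, $p(v)\ge p(0)/2$. Let $\sigma_t$ be the rotation-invariant law on pairs with inner product $t$.

Fix an even real Schwartz function $\chi_0$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Put

$$\chi(t)=P^2\chi_0(P^2t),\qquad\Psi(t)=\max_{0\le v\le5P^{-4}}\chi(t-v),\qquad e_v(t)=\Psi(t)-\chi(t-v).$$

Then $e_v\ge0$ and $\int e_v\le5P^{-4}\int|\chi'|=O(P^{-2})$. Let $\pi_v$ be the normalization of

$$\tilde\pi_v=p(v)\,\sigma_v+e_v(\alpha^{\mathsf T}\beta)\,\sigma\otimes\sigma.$$

Rotation invariance gives the marginals. The second term has mass $O(P^{-2})p(0)$, which proves the first part of (9).

For continuous $a$ and $b$, let $u(t)=p(t)\int ab\,d\sigma_t$, extended by zero outside $[-1,1]$. This function is continuous, and its Fourier transform is

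$$\hat u(\omega)=\iint a(\alpha)b(\beta)e^{-\mathrm i\omega\alpha^{\mathsf T}\beta}\,d\sigma\,d\sigma.$$

On spherical harmonics of degree $l$, this kernel acts as a scalar of modulus $\Gamma(D/2)(2/|\omega|)^{D/2-1}|\mathsf J_{l+D/2-1}(|\omega|)|$, where $\mathsf J$ is the Bessel function [18, Ch. IV]. Since $|\mathsf J|\le1$ and $\Gamma(x)\le x^{x-1}$ for $x\ge1$,

$$|\hat u(\omega)|\le(D/|\omega|)^{D/2-1}\|a\|\|b\|.$$

Now $\int ab\,d\tilde\pi_v-\int\Psi u=u(v)-(\chi*u)(v)$. By Fourier inversion, its modulus is at most

$$\frac1{2\pi}\int_{|\omega|\ge P^2}|\hat u|\,d\omega\le\frac1{2\pi}\cdot\frac{4D}{D-4}\Big(\frac D{P^2}\Big)^{D/2-2}\|a\|\|b\|\le2P^{-D/4}\|a\|\|b\|.$$

The term $\int\Psi u$ does not depend on $v$. By density of continuous functions, the bilinear forms of $\tilde\pi_v$ and $\tilde\pi_{v'}$ differ in norm by at most $4P^{-D/4}$. Taking $a=b=1$ gives the same bound for their masses. These masses are at least $1/4$, and the form of each $\pi_v$ has norm one. Normalizing gives (9). $\blacksquare$

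### B. The Hard Risk

*Valley profile.* Attach intervals to the nodes of a binary tree. The root receives $[-1,1]$. If a node at depth $j-1$ has center $t$, its children receive the closed intervals of half-length $4^{-j}$ centered at $t\pm2\cdot4^{-j}$.

For $\theta\in\{0,1\}^J$, let $I_0\supset\dots\supset I_J$ be the intervals along the path $\theta$, and let $I_{J+1}$ be the left child of $I_J$. Define a continuous function $V_\theta$ as follows:

- It equals $20^{-j}$ at both endpoints of $I_j$.
- It is affine on each component of $I_{j-1}\setminus I_j$, and constant on $I_{J+1}$.
- It equals $1+4(|t|-1)$ for $|t|>1$.

On $I_{j-1}\setminus I_j$, the slopes have magnitude $19\cdot5^{-j}$ or $19\cdot5^{-j-1}$. Hence $V_\theta$ is convex and $4$-Lipschitz. Its values on that set depend only on $\theta_1,\dots,\theta_j$. Also, $0\le V_\theta\le5$ on $[-2,2]$.

*Inputs.* Agent 1 holds unit vectors $\alpha_q\in\mathbb R^D$ and agent 2 holds unit vectors $\beta_q\in\mathbb R^D$, for integers $|q|\le2P$. Call the input *$\theta$-valid* if

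$$\alpha_q^{\mathsf T}\beta_q=P^{-4}V_\theta(q/P)\quad\text{for all }q.\tag{10}$$

The family in Theorem 1 consists of all inputs that are valid for some $\theta$.

*Samples.* Write $(x,y)=(w_1,w_2)$. Let $\phi$ be the convolution of $(1-|t|)_+$ with a fixed smooth probability density supported in $(-1,1)$. Fix a smooth $\psi$ with values in $[0,1]$, equal to one on $[-2,2]$ and supported in $(-3,3)$. Define $A_1(x),A_2(y)\in\mathbb R^{6D}$ by letting their $i$-th blocks be

$$\sum_{q\equiv i\ (\mathrm{mod}\ 6)}\phi(Px-q)\alpha_q\qquad\text{and}\qquad\sum_{q\equiv i\ (\mathrm{mod}\ 6)}\psi(Py-q)\beta_q.$$

Within a block the supports are disjoint. Thus $\|A_1(x)\|^2$ and $\|A_2(y)\|^2$ are at most $6$ and do not depend on the input.

Take $Q(z;\gamma)=(z-\gamma)^2/2$, zero labels, and $r(w)=P^{-17}w^2/(2N)$. Use $6D+4$ samples whose total scores are

$$x-y,\quad\frac{x^2-y^2}8,\quad\frac{A_1(x)+A_2(y)}{P^6},\quad\frac{\sqrt{7-\|A_1(x)\|^2}}{P^6},\quad\frac{\sqrt{7-\|A_2(y)\|^2}}{P^6}.$$

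Any remaining samples have zero features. Each local score is a linear combination of $O(P)$ public smooth functions, with coefficients known to that agent. The bounds in Assumption 1 hold with $L=1$. Expanding the squares gives

$$NR=7P^{-12}+\frac{(x-y)^2}2+\frac{(x^2-y^2)^2}{128}+E(x,y)+\frac{x^2+y^2}{2P^{17}},\tag{11}$$

where $E(x,y)=P^{-12}A_1(x)^{\mathsf T}A_2(y)$.

For a $\theta$-valid input and $|t|\le1$,

$$E(t,t)=P^{-16}\widetilde V(t),\qquad\widetilde V(t)=\sum_qV_\theta(q/P)\,\phi(Pt-q).$$

The function $\widetilde V$ is an average of translates of the piecewise linear interpolant of $V_\theta$. It is therefore convex, and $|\widetilde V-V_\theta|\le8/P$.

*Strong convexity.* Substitute $x=t-u$ and $y=t+u$. In either coordinate system, all partial derivatives of $E$ of order at most three are bounded by some $\Delta=O(P^{-9})$.

The second and third terms of (11) sum to $2u^2+t^2u^2/8$. For $|t|\le1$, their second derivative in a direction $(\dot t,\dot u)$ is

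$$\tfrac14u^2\dot t^2+tu\,\dot t\dot u+(4+\tfrac14t^2)\dot u^2\ \ge\ \tfrac18u^2\dot t^2+2\dot u^2.$$

Convexity of $\widetilde V$ gives $\partial_t^2E\ge-\Delta|u|$. After adding $E$, the second derivative is at least

$$\big(\tfrac18u^2-\Delta|u|\big)\dot t^2-2\Delta|\dot t\dot u|+(2-\Delta)\dot u^2\ \ge\ -3\Delta^2\dot t^2.$$

The regularizer adds $2P^{-17}(\dot t^2+\dot u^2)$, and $3\Delta^2\le P^{-17}$. Thus $R$ is strongly convex in $(x,y)$ with modulus $P^{-17}/(2N)\ge P^{-18}\ge\varepsilon$.

*An accurate output identifies $\theta$.* We have $\frac12(x-y)^2+E(x,y)\ge E(x,x)-\Delta^2/2$. If $x\notin I_J$, it follows that

$$NR(x,y)-7P^{-12}\ge P^{-16}(20^{-J}-8/P)-P^{-17}.$$

At a point $x=y\in I_{J+1}$, the left side is at most $P^{-16}(20^{-J-1}+8/P)+P^{-17}$. The difference between these bounds is

$$P^{-17}(0.95\cdot5^J-18)>N\varepsilon.$$

Accuracy $\varepsilon$ therefore forces $x\in I_J$. In particular, the minimizer has $|x|\le3/4$. By (11) it also has $|x-y|=O(P^{-6})$, so it is interior. This proves part 1.

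### C. Counting the Possible Outputs

Consider a successful protocol with $B$ bits. On invalid inputs we also stop it after $B$ bits. Let $\hat\theta$ be the depth-$J$ node whose interval contains the output of agent 1, if there is one.

Let $\mu_\theta$ draw the pairs $(\alpha_q,\beta_q)$ independently from $\pi_{v_q}$, with $v_q=P^{-4}V_\theta(q/P)$. By (9), the input is $\theta$-valid with probability $1-O(1/P)$. We may therefore fix the randomness so that the numbers $s_\theta=\mu_\theta(\hat\theta=\theta)$ have average at least $1/2$. For each $\theta$, the event $\{\hat\theta=\theta\}$ is then a disjoint union of at most $2^B$ rectangles, one per transcript.

We now define a single input law that does not refer to $\theta$. Grow a random subtree $\mathcal T$ from the root to depth $J$. Each retained node above depth $J$ independently keeps its left child only, its right child only, or both, each with probability $1/3$. Assign values $v_q$ as follows:

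- If $|q|>P$, use the value (10), which is the same for every $\theta$.
- Otherwise, find the deepest node of $\mathcal T$ whose interval contains $q/P$. If that node keeps both children, set $v_q=0$.
- If it does not, set $v_q=P^{-4}V_{\theta'}(q/P)$, where $\theta'$ is any leaf of $\mathcal T$ at or below that node. All such leaves give the same value.

Given $\mathcal T$, draw the pairs independently from $\pi_{v_q}$. These inputs need not be valid, but the protocol still produces at most one $\hat\theta$.

Fix $\theta$, and note that $\Pr(\theta\in\mathcal T)=(2/3)^J$. For $1\le j\le J$, let block $j$ consist of the indices with $q/P\in I_{j-1}\setminus I_j$. Put all other indices in block $J+1$.

Conditioned on $\theta\in\mathcal T$, each proper ancestor of $\theta$ keeps both children independently with probability $1/2$. If the ancestor at depth $j-1$ does not, block $j$ has the same law $\mu_j^0$ as under $\mu_\theta$. If it does, the values in block $j$ depend only on the independent subtree grown from its other child. Call the resulting law $\mu_j^1$. Block $J+1$ is unaffected, so we take $\mu_{J+1}^1=\mu_{J+1}^0$. The conditional input law is thus exactly the law $\mu_{1/2}$ of Lemma 1, with $\mu_0=\mu_\theta$.

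It remains to check (5). Both laws of a block are mixtures of products of the $\pi_v$, so they have the same marginals. Each $\pi_v$ defines a contraction on $L^2(\sigma)$. Replacing one tensor factor at a time, we bound the norm of their difference by

$$32(4P+1)P^{-D/4}\le P^{-D/10}.$$

Hence (5) holds with $H=(D/20)\ln P$. For large $P$, we have $H\ge8$ and $3(J+1)e^{-H}\le1$.

Apply Lemma 1 to each rectangle of $\{\hat\theta=\theta\}$ and sum using Hölder's inequality:

$$\Pr(\hat\theta=\theta\mid\theta\in\mathcal T)\ge e^{-1}2^{-8B/H}s_\theta^{1+8/H}\ge e^{-1}2^{-8B/H}s_\theta^2.$$

The events $\{\hat\theta=\theta\}$ are disjoint, and $s_\theta^2$ has average at least $1/4$. Therefore

$$1\ge\sum_\theta\Pr(\hat\theta=\theta,\ \theta\in\mathcal T)\ge\frac1{4e}\Big(\frac43\Big)^J2^{-8B/H}.$$

We conclude that $B=\Omega(HJ)=\Omega(N\log^2(1/\varepsilon))$. $\blacksquare$

## Appendix B: Proof of Theorem 2

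### A. Supporting Lemmas

For both algorithms, set $\xi=\varepsilon/6$ and $\eta=\xi/(4K^2L^2)$. We can arrange $|S_k|\le(3L/\eta)^{d_k}$, by taking either one point per signature or a maximal $(\eta/L)$-separated subset of $W_k$.

**Lemma 3.** If $w\in W$ and $\|z-\sum_kg_k(w_k)\|_\infty\le K\eta$, then $|F(z)-R(w)|\le\xi$. Moreover, for every $k$ and $s\in W_k$,

$$\big|\big(G_k(w_k)^{\mathsf T}\nabla F(z)-\nabla_kR(w)\big)^{\mathsf T}(s-w_k)\big|\le\xi/K.$$

**Proof.** On the cube $\|z\|_\infty\le2KL$, we have $\|\nabla F\|_1\le4KL^2$. This gives the first claim. For the second, use $\|\nabla F(z)-\nabla F(z')\|_1\le L\|z-z'\|_\infty$. The rows of $G_k$ have norm at most $L$, and $\|s-w_k\|\le2$, so the error is at most $2KL^2\eta$. $\blacksquare$

Let $s_k^\star$ be a candidate whose scores are within $\eta$ of those of $w_k^\star$. Lemma 3 gives

$$R(s^\star)\le R(w^\star)+\xi.\tag{12}$$

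**Lemma 4.** Every nonempty $S\subseteq S_2$ admits a point $w_2\in W_2$ satisfying (3).

**Proof.** Put $j=\lceil|S|/(d_2+1)\rceil$. For $y\in W_2$, let $\mathcal C(y)$ be the set of $v\in W_2$ such that, for every $\lambda$, the number $\lambda^{\mathsf T}G_2(y)v$ is at most the $j$-th largest of the numbers $\lambda^{\mathsf T}G_2(y)s$, $s\in S$.

The set $\mathcal C(y)$ is convex. The graph of $\mathcal C$ is closed, because order statistics are continuous.

The centerpoint theorem [19] states that a finite multiset in dimension at most $d_2$ has a point in its convex hull such that every closed half-space containing that point holds at least a fraction $1/(d_2+1)$ of the multiset. Applied to $G_2(y)S$ in the range of $G_2(y)$, it shows that $\mathcal C(y)$ is nonempty.

Kakutani's theorem [20] states that a correspondence from a compact convex set to itself, with closed graph and nonempty convex values, has a fixed point. Any $w_2\in\mathcal C(w_2)$ satisfies (3). $\blacksquare$

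### B. Accuracy and Cost

By (3), Algorithm 1 ends within $(d+1)\ln|S_2|+1=O(d^2\log(L/\varepsilon))$ iterations. Each uses $O(N\log(L/\varepsilon))$ bits.

Consider the iterate $w$ at which $s_2^\star$ is deleted. The deletion rule and Lemma 3 give $\nabla_2R(w)^{\mathsf T}(s_2^\star-w_2)\ge-\xi/2$. The first-order optimality condition in step 2 and Lemma 3 give the same bound for block 1. By convexity, $R(w)\le R(s^\star)+\xi$.

By (12), the value recorded at this iteration is at most $R(w^\star)+3\xi$. The output therefore has risk at most $R(w^\star)+4\xi$. $\blacksquare$

## Appendix C: Proof of Corollary 1

For part 1, we restart Algorithm 1 on shrinking domains. Suppose the agents hold $w^0\in W$ with $\|w_k^0-w_k^\star\|\le\delta$. Suppose also that both know vectors $b_k$ with $\|b_k-g_k(w_k^0)\|_\infty\le\delta$. Initially we may take any $w^0$, with $\delta=2$ and $b_k=0$.

Put $z^0=b_1+b_2$ and $\lambda=\nabla F(z^0)$. Restrict to $\|u_k\|\le1$ and $w_k^0+\delta u_k\in W_k$. Up to a constant, $\delta^{-2}R(w^0+\delta u)$ is again of the form (1). Its local scores are the first $N$ entries of $(g_k(w_k^0+\delta u_k)-b_k)/\delta$. Its losses and regularizers are

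$$\tilde Q_n(t)=\frac{Q(z_n^0+\delta t;\gamma_n)-Q(z_n^0;\gamma_n)-\delta t\,Q'(z_n^0;\gamma_n)}{\delta^2},\qquad\tilde r_k(u_k)=\frac{\lambda^{\mathsf T}\big(g_k(w_k^0+\delta u_k)-g_k(w_k^0)\big)}{\delta^2}.$$

Since $\nabla R(w^\star)=0$, the Lipschitz bounds give $\|G_k(w_k^0+\delta u_k)^{\mathsf T}\lambda\|=O(\delta)$. The new problem thus satisfies Assumption 1 with an absolute constant $L$. It is still $\nu$-strongly convex, and its domain contains the rescaled minimizer.

Theorem 2 with accuracy $\nu^3/2$ now produces a point within $\nu\delta$ of $w^\star$, using $O(d^2N\log^2\kappa)$ bits. The new scores are within $2\delta$ of the $b_k$, so updating the $b_k$ to accuracy $\nu\delta$ costs $O(N\log\kappa)$ more bits.

Each stage therefore divides $\delta$ by $\kappa$ and uses at most $B_0=O(d^2N\log^2\kappa)$ bits. After $B$ bits, the squared error is at most $8\kappa^{-2\lfloor B/B_0\rfloor}$. This proves part 1 with $\rho=\kappa^{-2/B_0}$.

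For part 2, use the family of Theorem 1 with $\varepsilon=\nu$. Its risks are $O(1)$-Lipschitz. By Markov's inequality, the assumed algorithm reaches accuracy $\nu$ with probability $2/3$ after $1+O(s\log\kappa/\log(1/\rho))$ bits. This number must be $\Omega(N\log^2\kappa)$. Since $1-\rho\le\ln(1/\rho)$, the claim follows. $\blacksquare$

## Appendix D: Proof of Theorem 3

Write $\tau=\log(KL/\varepsilon)$, and set

$$m=\Big\lceil8K(N+1)\ln\frac{3KL}\eta\Big\rceil,\qquad T=\Big\lceil3K(N+1)\ln\frac{3L}\eta\Big\rceil,\qquad\varepsilon'=\frac{\xi^2}{40K^3L^3}.$$

*The lists exist.* Agent $k$ has at most $(3KL/\eta)^{2(N+1)}$ sets (4). Draw $m$ candidates independently according to the weights. A set of relative weight above $1/(4K)$ is missed with probability less than $e^{-m/(4K)}$. By a union bound, some list meets all such sets.

*Little weight is doubled.* The block gradient $\nabla_kR$ is $5KL^3$-Lipschitz in $w_k$. Suppose that a listed candidate $s$ had $\nabla_kR(w)^{\mathsf T}(s-w_k)<-\xi/K$. Moving $w_k$ a fraction $\xi/(20K^2L^3)$ of the way to $s$ would lower $R$ by more than $\varepsilon'$, contrary to step 2.

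Lemma 3, with $v=w_k$ in (4), now shows that the list misses $\mathcal V_k=\mathcal V_k(\hat g_k(w_k),\hat z)$. Hence $\mathcal V_k$ has relative weight at most $1/(4K)$.

*Some iteration is accurate.* Consider the product over $k$ of the relative weight of $s_k^\star$. It starts at no less than $(3L/\eta)^{-K(N+1)}$ and never exceeds one. If $s_k^\star\in\mathcal V_k$ for some $k$, the product grows by a factor of at least $2(1+\frac1{4K})^{-K}>e^{1/3}$. This cannot happen in all $T$ iterations.

Take an iteration where $s_k^\star\notin\mathcal V_k$ for every $k$. By (4), there are points $v_k$ with the same signatures as the $w_k$ such that

$$\nabla F(\hat z)^{\mathsf T}G_k(v_k)(s_k^\star-v_k)\ge-2\xi/K.$$

Lemma 3 applies at $v$ with the same $\hat z$. Convexity gives $R(v)\le R(s^\star)+3\xi$, and (12) then gives $F(\hat z)\le R(w^\star)+5\xi$. The output has risk at most $R(w^\star)+6\xi=R(w^\star)+\varepsilon$.

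*Cost of step 2.* Parametrize the convex hulls by their mixing coefficients. This gives a convex problem on a public product of $K$ simplices, of dimension less than $Km$. All agents run the same center-of-gravity method on it.

At each centroid, they add rounded scores along a spanning tree and then broadcast their $Km$ rounded partial derivatives. They keep the open half-space in which the rounded gradient predicts descent, and stop if that gradient is zero. With $O(\tau)$ bits per number, the errors in the value and in all directional derivatives toward feasible points are at most $\varepsilon'/4$.

By Grünbaum's theorem [21], a half-space through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Shrink the feasible set toward a minimizer by a factor $e^{-O(\tau)}$, so that all points of the copy are $\varepsilon'/4$-optimal. Within $O(Km\tau)$ steps, some point of this copy is discarded. By convexity, the centroid at that step is $\varepsilon'/2$-optimal. The centroid with the best recorded value is then $\varepsilon'$-optimal.

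Step 2 thus costs $O(Km\tau)\cdot O((N+Km)\tau)=O(K^4N^2\tau^4)$ bits per link, which dominates step 3. Multiplying by $T=O(KN\tau)$ completes the proof. $\blacksquare$
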